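# Optimal Basis-Function Responses under Feedback Sampling Require the Direction of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Irregular time series are often encoded by the responses of the underlying signal to temporal basis functions. Recent work corrects these responses with inverse-density weights and justifies the correction for independent timestamps. In monitoring data, however, noisy readings influence when the next reading is taken. We study this feedback sampling for signals in a Sobolev ball of integer order $s$, observed with martingale-difference noise.

We first consider estimators that commute with time reversal, which include kernel density correction with any bandwidth. Even with Gaussian noise and all gaps equal to $1/n$ or $2/n$, each of them has worst-case error at least of order $n^{-s/(2s+1)}/\log n$. The exponent is sharp, whereas $n^{-1/2}$ is attainable without the symmetry.

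We then construct a forward filter that needs the signal class and a noise bound, but no model of the sampler. Let $R(T)$ be the minimax error for integrating the signal if the realized timestamps $T$ had been fixed in advance. For every feedback rule, every bounded basis function and every $r>0$, the filter's mean squared error restricted to the event $R(T)\le r$ is $O(r^2)$. With sub-Gaussian noise and $L$ readings, its error is $O(R(T)\sqrt{\log\log L})$ at any fixed confidence level.

## 1. Introduction

Clinical and sensor records consist of noisy readings of a continuous signal $x$ at irregular times. Li and Chen (2026) observed that many forecasting models process such a record in the same way: they estimate responses $\int x\phi_k/\int\phi_k$ to basis functions $\phi_k$ and pass them to a decoder. The aim is a representation of the signal that does not depend on how it was sampled. Li and Chen pursue this aim by dividing each observation's weight by a kernel density estimate (KDE) of the timestamps. Their analysis of the correction assumes exact readings and independent timestamps from a known density that is bounded below.

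This leaves two questions open. **1) What happens under feedback?** An alarming reading prompts an earlier measurement, even when the alarm is due to noise. A weight that depends on later timestamps is then correlated with the noise it multiplies. **2) What is the best possible correction?** Real records contain bursts and long gaps, and need not have a sampling density. The natural benchmark is the accuracy that the same timestamps would allow if they had been scheduled in advance.

We answer both questions through the direction of time (Table 1).

**Table 1.** Response estimators under feedback sampling, for signals of smoothness $s$.

| Estimator | Uses direction of time | Worst-case error, gaps in $\{1/n,2/n\}$ | Arbitrary timestamps |
|---|---|---|---|
| Plain or KDE-corrected average, trapezoidal rule, smoothing spline | No | $\gtrsim n^{-s/(2s+1)}/\log n$ | Suboptimal |
| Elapsed-time weights | Yes | $O(n^{-1/2})$ | Suboptimal under bursts |
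| Filter of Section 4 | Yes | $O(n^{-1/2})$ | Optimal in the sense of Theorem 5.1 |

Our contributions are as follows.

- **A barrier for time-symmetric debiasing.** Under feedback and Gaussian noise, no estimator that commutes with time reversal attains the root-$n$ rate uniformly, even on an almost regular grid (Theorem 3.3).
- **A causal basis-response filter.** Given the Sobolev class and a noise bound, it matches the fixed-design benchmark under every time-ordered sampling rule (Theorem 5.1). The loss is a constant when the benchmark is bounded in advance, and otherwise an iterated logarithm under sub-Gaussian noise.
- **A guarantee for learned representations.** For softmax bases, the bound for the whole vector of unnormalized responses does not depend on the number or smoothness of the basis functions (Corollary 5.2).

## 2. Related Work

### 2.1 Basis Responses from Irregular Observations

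Weighted averages against temporal bases underlie models such as mTAN (Shukla and Marlin, 2021) and DNBNet (Li and Chen, 2026). Delyon and Portier (2016) proved root-$n$ normality of an inverse-KDE estimator for independent design points with a smooth density and independent noise. Elapsed-time weights are also in use (e.g., Spinnato, 2026). Outcome-dependent visits are commonly handled by modeling the visit intensity (Lin et al., 2004).

For fixed nodes and exact readings, Krieg and Sonnleitner (2020) characterized the optimal Sobolev integration error by a norm of the distance to the nodes. Theorem 5.1(i) is a noisy, one-dimensional counterpart. Its lower bound combines their style of bump construction with the standard two-point method for linear functionals (Donoho, 1994). Our main concern is whether this accuracy survives feedback.

### 2.2 Estimation from Adaptively Collected Data

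General bounds for adaptive designs multiply the fixed-design error by the square root of an information gain (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017). For Sobolev kernels this factor can be a power of the sample size. Lattimore (2023) showed, in a continuous-time model, that such bounds cannot be improved in general. Khamaru et al. (2021) proved dimension-dependent lower bounds, and Lin et al. (2023) reduced the loss by limiting the number of adaptive coordinates. Our only restriction on the sampler is that its timestamps increase. For basis responses, this removes the polynomial factor.

We borrow several ideas. Predictable weights come from online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). Feeding back accumulated errors is the principle of sigma-delta quantization (Daubechies and DeVore, 2003). Our gains follow the Gramian and dynamic-scaling designs of control theory (Korobov, 1979; Praly, 2003; Zhou et al., 2008). Our lower bound obtains priors by polynomial duality, as in Lepski et al. (1999).

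## 3. Preliminaries and Motivation

We first define the sampling model and the benchmark. We then show why symmetric corrections fall short of it.

### 3.1 Problem Definition

We treat one variate at a time. Fix an integer $s\ge1$, a number $q\in[1,\infty)$ with conjugate exponent $q'\in(1,\infty]$, and $\sigma>0$. The signal belongs to
$$\mathcal X=\{x\in W^{s,q'}[0,1]:\ \|x\|_\infty\le1,\ \|x^{(s)}\|_{q'}\le1\}.$$
We observe $\mathcal O=\{(t_i,y_i)\}_{i=1}^L$, where
$$0<t_1<\dots<t_L<1,\qquad y_i=x(t_i)+\varepsilon_i .$$
The number $L$ is finite and may be random. Write $T=\{t_1,\dots,t_L\}$, and set $t_i=\infty$ and $\varepsilon_i=0$ for $i>L$.

**Assumption 3.1 (Feedback sampling).** For some filtration $(\mathcal F_i)_{i\ge0}$, each $t_i$ is $\mathcal F_{i-1}$-measurable, each $\varepsilon_i$ is $\mathcal F_i$-measurable, and
$$\mathbb E[\varepsilon_i\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[\varepsilon_i^2\mid\mathcal F_{i-1}]\le\sigma^2 .$$

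We call the noise *sub-Gaussian* if also $\mathbb E[e^{u\varepsilon_i}\mid\mathcal F_{i-1}]\le e^{u^2\sigma^2/2}$ for all real $u$.

The sampler may use the entire signal, all earlier readings and its own randomness. It may not foresee the noise of a reading it has yet to take. Timestamps that are independent of the noise, with any distribution, are a special case. Unless stated otherwise, $C$ denotes constants depending only on $s$ and $q$.

### 3.2 Basis-Function Responses and the Fixed-Design Benchmark

For a bounded measurable $\phi$, let
$$I(\phi)=\int_0^1x(t)\phi(t)\,dt,\qquad c(\phi)=I(\phi)\Big/\int_0^1\phi(t)\,dt,$$
where $c(\phi)$ is used for $\phi\ge0$ with positive integral. The denominator is known, so the two estimation problems are equivalent. Basis functions are fixed before the record is seen, for example by training on other records.

For a deterministic set $T$ and independent $N(0,\sigma^2)$ noise, define
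$$R(T,\phi)^2=\inf_{\hat I}\sup_{x\in\mathcal X}\mathbb E\big(\hat I-I(\phi)\big)^2,\qquad R(T)=R(T,1).$$
Under feedback we evaluate $R$ at the realized timestamps, so it becomes a random variable.

### 3.3 Bias Analysis of Time-Symmetric Response Estimation

Write $\check\phi(t)=\phi(1-t)$ and $\check{\mathcal O}=\{(1-t_i,y_i)\}$.

**Definition 3.2.** An estimator $\hat c(\phi;\mathcal O)$ is *reversible* if $\hat c(\check\phi;\check{\mathcal O})=\hat c(\phi;\mathcal O)$.

The response estimator of Li and Chen (2026),
$$\tilde c(\phi)=\frac{\sum_iy_i\phi(t_i)/\hat p(t_i)}{\sum_i\phi(t_i)/\hat p(t_i)},\tag{1}$$
with $\hat p$ a Gaussian KDE, is reversible for every bandwidth. So are the uncorrected average, the trapezoidal rule, and the responses of a smoothing spline or of a stationary Gaussian-process posterior mean.

Let $\mathcal M_n$ be the set of pairs of a signal in $\mathcal X$ and a sampling rule such that:

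- the noise variables are independent $N(0,\sigma^2)$;
- the rule uses only earlier observations and private coin flips;
- every gap in $0,t_1,\dots,t_L,1$ equals $1/n$ or $2/n$.

**Theorem 3.3.** *Let $\phi\ge0$ be bounded and measurable, with positive integral. There is $c_0=c_0(s,\sigma)>0$ such that, for all $n\ge n_0(s,\sigma,\phi)$, every reversible estimator satisfies*
$$\max_{\varphi\in\{\phi,\check\phi\}}\ \sup_{\mathcal M_n}\ \mathbb E\,|\hat c(\varphi)-c(\varphi)|\ \ge\ c_0\,\frac{n^{-s/(2s+1)}}{\log n}.$$
*If $\mathbb E\,\hat c(\varphi)^2\le n^2$ throughout $\mathcal M_n$ for both choices of $\varphi$, the same lower bound holds for the bias $|\mathbb E\,\hat c(\varphi)-c(\varphi)|$. Conversely, some reversible estimator has mean absolute error $O(n^{-s/(2s+1)})$ uniformly on $\mathcal M_n$.*

*Proof.* See Appendix A. ∎

The moment condition holds for (1) when $n$ is large, since $|\tilde c|\le\max_i|y_i|$. For symmetric $\phi$, the proof gives a single population of records on which the error bound holds for all reversible estimators. Learning the bandwidth from that population therefore cannot help.

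By contrast, the elapsed-time estimator $\sum_iy_i\int_{t_{i-1}}^{t_i}\phi$, with $t_0=0$, has error $O(n^{-1/2})$ on $\mathcal M_n$. Its discretization error is $O(1/n)$ and its noise term is a martingale. **The obstruction is thus the symmetry of the estimator.** It is related to the difference between Itô and Stratonovich sums.

Elapsed-time weights have a different weakness: they give almost no weight to all but the first reading of a burst. We need weights that respect the direction of time, average over bursts and exploit smoothness.

## 4. Causal Basis-Response Filter

The estimator has four components. A block partition selects an accuracy level. A backlog spreads elapsed time over later readings. A feedback loop cancels the errors caused by this delay. An endpoint correction accounts for what remains at $t=1$.

Put $\gamma=sq$. For a *level* $\rho\in\{1,\frac12,\frac14,\dots\}$, set
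$$\lambda=\sigma^2\rho^{q-2},\qquad \ell=\rho^{q/(\gamma+1)} .$$

### 4.1 Noise-aware Block Partition

Let $\tau_0=0$. Let $\tau_k$ be the smallest $t\in(\tau_{k-1},1]$ with
$$\#\big(T\cap(\tau_{k-1},t]\big)\,(t-\tau_{k-1})^{\gamma-1}\ge\lambda,$$
or $\tau_k=1$ if there is none. Stop on reaching $1$. The *blocks* $(\tau_{k-1},\tau_k]$ have lengths $h_k$. We call $\rho$ *admissible* if
$$A_\rho:=\sum_kh_k^{\gamma+1}\le\rho^q .$$
Level $1$ is always admissible. There are at most $L+1$ blocks, so $A_\rho\ge(L+1)^{-\gamma}$, and admissible levels are at least $(L+1)^{-s}$. Let $\hat\rho(T)$ be the smallest admissible level.

### 4.2 Backlog Weighting

The backlog $P$ records elapsed time that has not yet been assigned to a reading. It starts at zero and satisfies $\dot P=1$ between timestamps. With $P_i=P(t_i-)$, set
$$\kappa_i=\min\{1,\ P_i^{\gamma-1}/\lambda\},\qquad P(t_i)=(1-\kappa_i)P_i .$$
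A second backlog $D$ starts at zero, accumulates an input $g$ defined below, and releases the same fractions:
$$\dot D=g,\qquad w_i=\kappa_iD(t_i-),\qquad D(t_i)=(1-\kappa_i)D(t_i-).$$
The released amount $w_i$ is the weight of $y_i$.

### 4.3 Moment Feedback

Let $e_1,\dots,e_s$ be the standard basis of $\mathbb R^s$, and put
$$v(u)=\Big(\frac{(-u)^{j-1}}{(j-1)!}\Big)_{j=1}^s,\quad W=\int_0^\infty e^{-u}v(u)v(u)^\top du,\quad Q=W^{-1},\quad J=\operatorname{diag}(1,\dots,s).$$
Choose $b\ge1$ with $Q_{jj}\le b^2$ for all $j$, and let $M=16b^2$. Choose $\eta\in(0,1)$ with $\eta(QJ+JQ)\preceq Q/2$. These constants depend only on $s$.

The loop runs on a time scale $H$ that can rise quickly but falls slowly:
$$H(0)=\ell,\qquad \dot H=-\eta+2M(MP/H)^\gamma .\tag{2}$$
Its state $\zeta\in\mathbb R^s$ starts at zero. With $\xi_j=\zeta_j/H^j$, it evolves by
$$g=\phi+e_1^\top Q\xi,\qquad \dot\zeta_1=\phi-g,\qquad \dot\zeta_2=\zeta_1+D,\qquad \dot\zeta_j=\zeta_{j-1}\quad(3\le j\le s).\tag{3}$$
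For $s=1$ only $\zeta_1$ is present, so $\zeta\equiv0$ and $g=\phi$. At a fixed level, $w_i$ depends on the record only through $t_1,\dots,t_i$.

### 4.4 Endpoint Correction

Let $\rho$ be admissible. If $3s\ell>1$, set $\hat I_\rho(\phi)=0$. Otherwise put $m=\lceil\sigma^2\ell^2/\rho^2\rceil$ and
$$U_j=(1-3j\ell,\ 1-3j\ell+2\ell],\qquad j=1,\dots,s.$$
Let $\nu_j$ be the uniform measure on the first $m$ timestamps in $U_j$, and let $\bar y_j$ be the mean of their readings. Choose $a_1,\dots,a_s$ so that
$$\sum_iw_ip(t_i)+\sum_ja_j\nu_j(p)=\int_0^1\phi\,p\quad\text{for all polynomials }p\text{ of degree}<s.\tag{4}$$
Lemma B.4 shows that these timestamps exist and that (4) has a unique solution. The estimator is
$$\hat I_\rho(\phi)=\sum_iw_iy_i+\sum_ja_j\bar y_j,\qquad \hat I(\phi)=\hat I_{\hat\rho(T)}(\phi).$$
It is linear in $\phi$ and in the readings. Only the level and the $s$ endpoint coefficients use later timestamps.

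## 5. Theoretical Guarantees

### 5.1 Main Results

**Theorem 5.1.** *Let $x\in\mathcal X$, let Assumption 3.1 hold, and let $\phi,\phi_1,\dots,\phi_K$ be bounded and measurable.*

*(i) For every finite $T\subset(0,1)$,*
$$C^{-1}\hat\rho(T)\inf\phi\ \le\ R(T,\phi)\ \le\ C\hat\rho(T)\|\phi\|_\infty .$$
*In particular, $R(T)\asymp\hat\rho(T)$.*

*(ii) For every $r>0$,*
$$\mathbb E\Big[\big(\hat I(\phi)-I(\phi)\big)^2\,\mathbf 1\{R(T)\le r\}\Big]\le C\|\phi\|_\infty^2r^2 .$$

*(iii) If the noise is sub-Gaussian and $\delta\in(0,1)$, then with probability at least $1-\delta$, for all $k\le K$,*
$$|\hat I(\phi_k)-I(\phi_k)|\le C\|\phi_k\|_\infty\,R(T)\sqrt{\log\frac{2K\log(L+3)}{\delta}} .$$

*Proof.* See Appendix B. ∎

Consider any family of timestamp sets, and let the sampler steer among them by any feedback rule. By (ii), the filter's root mean squared error for $\int x$ is at most $C\sup R(T)$ over the family. No estimator can beat $\sup R(T)$, because the sampler may use a fixed schedule. **Feedback therefore changes the minimax risk by at most a constant factor, for every family of designs.** By (i), the same holds for each basis function bounded away from zero, with an extra factor $\sup\phi/\inf\phi$. Since $\hat\rho$ is computable, (iii) also gives error bars that are valid for every sampling rule.

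### 5.2 Consequences for Representations

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that $\sum_k|\phi_k|\le1$, as for a softmax basis. Then, for every $r>0$,*
$$\mathbb E\Big[\sum_{k=1}^K\big(\hat I(\phi_k)-I(\phi_k)\big)^2\,\mathbf 1\{R(T)\le r\}\Big]\le Cr^2 .$$

Suppose a decoder is $\Gamma$-Lipschitz in this vector. Under any sampling policy that ensures $R(T)\le r$, its forecast is then within $C\Gamma r$, in root mean square, of the forecast it would make from the continuously observed signal.

**Corollary 5.3.** *In the setting of Theorem 5.1, suppose that each of $d$ equal open subintervals partitioning $[0,1]$ is guaranteed to contain at least $N\ge1$ timestamps. Then*
$$\Big(\mathbb E\big(\hat I(\phi)-I(\phi)\big)^2\Big)^{1/2}\le C\|\phi\|_\infty\Big(d^{-s}+\frac{\sigma}{\sqrt{dN}}\Big).$$

Both corollaries are proved in Appendix C. Taking $d=\lfloor n/3\rfloor$ and $N=1$ gives the rate $n^{-1/2}$ on $\mathcal M_n$. For $d$ equally spaced, very narrow bursts of $N$ readings and $\phi=1$, elapsed-time weights have noise of order $\sigma/\sqrt d$. The filter reduces this to $\sigma/\sqrt{dN}$.

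## 6. Conclusion

Under feedback sampling, every time-symmetric estimator of basis responses is polynomially suboptimal in the worst case. A forward filter recovers the fixed-design accuracy without estimating a density or modeling the sampler.

Some limitations remain. The filter uses $s$, $q$, the radius of the signal class and a noise bound. Its constants have not been optimized, and we have not tested it empirically. For a strongly localized basis function, $R(T,\phi)$ can be much smaller than our bound $\|\phi\|_\infty R(T)$. Finally, the two bounds in Theorem 3.3 differ by a factor $\log n$.

## Appendix A. Proof of Theorem 3.3

We construct a forward experiment and a backward experiment whose data have almost the same law but whose responses differ. In this appendix and the next, fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, $\|\psi^{(s)}\|_\infty\le1$ and $\alpha:=\int\psi>0$. Other notation introduced here is local, and $\mathrm i=\sqrt{-1}$.

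### A.1 Signals

Put
$$N=\big\lceil(\sigma n^s)^{2/(2s+1)}\big\rceil,\qquad a_n=\sigma/\sqrt N,\qquad k=\lceil6\log_2n\rceil,\qquad \omega=1/k .$$
Then $N=o(n)$ and $a_n\sim(\sigma^2/n)^{s/(2s+1)}$. For large $n$, also $N\ge3$ and $a_n\le(N/n)^s\le1$.

Starting at zero, place $d=\lfloor n/N\rfloor$ adjacent cells of length $N/n$. On the cell with left endpoint $t_*$, let
$$x(t)=\theta a_n\psi\big(n(t-t_*)/N\big),$$
with a separate amplitude $\theta\in[-1,1]$ for each cell. Elsewhere let $x=0$. All these signals lie in $\mathcal X$.

Every grid point $j/n\in(0,1)$ that is not interior to a cell is always read. These readings are pure noise and play no further role. Number the interior grid points of a cell $1,\dots,N-1$. A reading at point $j$, divided by $\sigma$, has law $N(\theta\psi_j,1)$, where $\psi_j=\psi(j/N)/\sqrt N$. Note that $\sum_j\psi_j^2\le1$.

### A.2 A Sampler That Can Be Run in Either Direction

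The sampler keeps an angle $G\in\mathbb R/2\pi\mathbb Z$. Put $f(G)=(1+\sin G)/2$, $K_G(2)=f(G)$ and $K_G(1)=1-f(G)$.

The *forward sampler* draws an initial state $(G_0,j_1)$, with $j_1\in\{1,2\}$, from the density $f(G_0)^{j_1-1}/(3\pi)$. After taking the normalized reading $u_i$ at $j_i$, it sets
$$G_i=G_{i-1}+2\omega\psi_{j_i}u_i .\tag{5}$$
It then steps to the right by a distance drawn from $K_{G_i}$, and stops on leaving $\{1,\dots,N-1\}$. All gaps in the resulting record are $1/n$ or $2/n$.

Suppose $\theta=0$, and let $\mathfrak n$ be the standard normal density. A path with $m$ readings has $j_m\in\{N-2,N-1\}$. With respect to $dG_0\,du_1\cdots du_m$, its density is
$$\frac1{3\pi}\,f(G_0)^{j_1-1}f(G_m)^{N-1-j_m}\prod_{i=1}^{m-1}K_{G_i}(j_{i+1}-j_i)\prod_{i=1}^m\mathfrak n(u_i).\tag{6}$$

The *backward sampler* starts at the right end of the cell. We still label its readings from left to right. It draws $(G_m,j_m)$ from the density $f(G_m)^{N-1-j_m}/(3\pi)$. After reading $u_i$, it obtains $G_{i-1}$ from (5) and steps to the left by a distance drawn from $K_{G_{i-1}}$. When $\theta=0$, its path density with respect to $dG_m\,du_1\cdots du_m$ is again (6).

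For fixed positions and readings, $G_0\mapsto G_m$ is a rotation. Hence both samplers have the same path law $\mathbb P_0$ when $\theta=0$. Under this law, $G_0$ and $G_m$ each have density $(1+f)/(3\pi)$, so
$$\mathbb E_0e^{\mathrm iG_0}=\mathbb E_0e^{\mathrm iG_m}=\mathrm i/6 .\tag{7}$$

For either sampler, given its initial state, the likelihood ratio of amplitude $\theta$ to amplitude $0$ is
$$\Lambda(\theta)=e^{\theta S-\theta^2V/2},\qquad S=\sum_i\psi_{j_i}u_i,\qquad V=\sum_i\psi_{j_i}^2\le1 .$$
Since $G_m=G_0+2\omega S$, the extension of $\Lambda$ to complex arguments satisfies
$$e^{\mathrm iG_0}\Lambda(\mathrm i\omega)=e^{\mathrm iG_m}\Lambda(-\mathrm i\omega).\tag{8}$$

### A.3 Two Priors

We use real amplitudes to imitate the imaginary ones in (8). Bernstein's lemma states that a complex polynomial $p$ of degree at most $k$ satisfies $|p(z)|\le|z+\sqrt{z^2-1}|^k\max_{[-1,1]}|p|$, where the root is chosen to make the modulus at least one. Thus
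$$|p(\mathrm i\omega)|\le\big(\omega+\sqrt{1+\omega^2}\big)^k\max_{[-1,1]}|p|\le e\max_{[-1,1]}|p| .$$
By the Hahn–Banach and Riesz theorems, there is a complex measure $\beta$ on $[-1,1]$ with
$$\|\beta\|\le e,\qquad \int\theta^j\,\beta(d\theta)=(\mathrm i\omega)^j\quad(0\le j\le k).$$
Let $\nu=|\beta|/\|\beta\|$. Define joint laws of the amplitude and the initial state by
$$\text{forward:}\quad\Big[\nu(d\theta)+\tfrac13\operatorname{Re}\big(e^{\mathrm iG_0}\beta(d\theta)\big)\Big]\,\mathbb P_0(dG_0,j_1),$$
$$\text{backward:}\quad\Big[\nu(d\theta)+\tfrac13\operatorname{Re}\big(e^{\mathrm iG_m}\bar\beta(d\theta)\big)\Big]\,\mathbb P_0(dG_m,j_m).$$
These measures are nonnegative because $\|\beta\|<3$, and have mass one by (7). Again by (7), the mean amplitudes are
$$\int\theta\,d\nu-\frac\omega{18}\quad\text{(forward)},\qquad \int\theta\,d\nu+\frac\omega{18}\quad\text{(backward)}.\tag{9}$$

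Relative to $\mathbb P_0$, the two resulting path densities differ by
$$\tfrac13\operatorname{Re}\Big(e^{\mathrm iG_0}\int\Lambda\,d\beta-e^{\mathrm iG_m}\int\Lambda\,d\bar\beta\Big).\tag{10}$$
Write $\Lambda(z)=\sum_j\Lambda_jz^j$. We have $\mathbb E_0\Lambda(\theta)=1$ for all real $\theta$, and $|\Lambda(z)|\le e^2\Lambda(\operatorname{Re}z)$ for $|z|=2$. Cauchy's formula therefore gives $\mathbb E_0|\Lambda_j|\le e^22^{-j}$. It follows that
$$\mathbb E_0\Big|\int\Lambda\,d\beta-\Lambda(\mathrm i\omega)\Big|\le4\sum_{j>k}\mathbb E_0|\Lambda_j|\le4e^22^{-k},$$
and likewise for $\bar\beta$ and $-\mathrm i\omega$. By (8), the $L^1(\mathbb P_0)$ norm of (10) is at most $20\cdot2^{-k}$.

Run the cells independently. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the whole record in the forward and backward experiments. For $n\ge20$,
$$\|\mathbb P_+-\mathbb P_-\|_1\le20\,d\,2^{-k}\le n^{-4}.\tag{11}$$

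### A.4 The Lower Bound

Conditionally on the amplitudes and initial states, the forward experiment is a member of $\mathcal M_n$. So is the reflection of the backward experiment. For a reversible estimator, the error at $\phi$ in the backward experiment equals the error at $\check\phi$ in its reflection.

Let $\mathbb E_\pm$ denote expectation over both the signal and the record, and let $\{\cdot\}$ denote the fractional part. By (9),
$$\Delta:=\mathbb E_-c(\phi)-\mathbb E_+c(\phi)=\frac{\omega a_n}{9\int\phi}\int_0^{dN/n}\phi(t)\,\psi(\{nt/N\})\,dt=(1+o(1))\frac{\alpha a_n}{9k}.$$
The last step uses the weak convergence of $\psi(\{nt/N\})$ to its mean $\alpha$ as $n/N\to\infty$.

Under the second-moment condition, (11) and the Cauchy–Schwarz inequality give
$$|\mathbb E_+\hat c(\phi)-\mathbb E_-\hat c(\phi)|\le(2n^2\cdot n^{-4})^{1/2}\le2/n .$$
Hence
$$|\mathbb E_+(\hat c-c)|+|\mathbb E_-(\hat c-c)|\ge\Delta-2/n ,$$
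which proves the bias bound.

An arbitrary reversible estimator can be clipped to $[-1,1]$. This preserves reversibility, ensures the moment condition and cannot increase the absolute error. The bound on the mean absolute error follows. If $\phi=\check\phi$, that bound holds on the equal mixture of the forward experiment and the reflected backward experiment, which does not depend on the estimator.

### A.5 The Upper Bound

Split $[0,1]$ into open bins of width $h=1/\lceil n^{1/(2s+1)}\rceil$. Fit a polynomial of degree less than $s$ by least squares in each bin, and call the resulting function $\hat x$. The estimator $\int\phi\hat x/\int\phi$ is reversible.

Fix a bin $B$, and rescale its timestamps to $u_i\in(0,1)$. All gaps lie between $1/n$ and $2/n$, and $nh\to\infty$. By comparison with Riemann sums, the Gram matrix of $1,u,\dots,u^{s-1}$ has all eigenvalues of order $nh$ for large $n$, uniformly over the timestamps. On $B$, the signal is within $h^{s-1}\int_B|x^{(s)}|$ of a Taylor polynomial. Therefore
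$$\sup_B|\hat x-x|\le Ch^{s-1}\int_B|x^{(s)}|+\frac C{nh}\sum_{j<s}\Big|\sum_{t_i\in B}u_i^j\varepsilon_i\Big| .$$
Each inner sum is a martingale sum with second moment at most $C\sigma^2nh$. Summing over bins gives
$$\mathbb E\|\hat x-x\|_1\le C\big(h^s+\sigma/\sqrt{nh}\big)=O(n^{-s/(2s+1)}).\qquad∎$$

## Appendix B. Proof of Theorem 5.1

Lemmas B.1–B.4 concern an arbitrary deterministic set $T$. Let $N_k$ and $N_k^\circ$ count the timestamps in $(\tau_{k-1},\tau_k]$ and $(\tau_{k-1},\tau_k)$, respectively. By construction,
$$N_k^\circ h_k^{\gamma-1}\le\lambda\ \text{ for all blocks},\qquad N_kh_k^{\gamma-1}\ge\lambda\ \text{ for all blocks but the last}.\tag{12}$$
In the upper bounds we assume, by linearity, that $\|\phi\|_\infty\le1$.

### B.1 The Benchmark

**Lemma B.1.** *If $\phi\ge0$, then $R(T,\phi)\ge\frac\alpha6\,\hat\rho(T)\inf\phi$.*

*Proof.* The level $\rho=\hat\rho/2$ is not admissible, so $A:=A_\rho>\rho^q$. Using its blocks, define
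$$f(t)=\frac\rho A\sum_kh_k^\gamma\,\psi\Big(\frac{t-\tau_{k-1}}{h_k}\Big).$$
For $q>1$ we have $(\gamma-s)q'=\gamma$, and hence $\|f^{(s)}\|_{q'}\le\rho A^{-1/q}\le1$. For $q=1$ we have $\gamma=s$, and the same bound is immediate. Since $f$ vanishes near zero, $\|f\|_\infty\le\|f^{(s)}\|_1\le1$. Thus $\pm f\in\mathcal X$.

Moreover $f\ge0$ and $\int f=\alpha\rho$. By (12),
$$\sum_if(t_i)^2\le\frac{\rho^2}{A^2}\,\lambda A=\frac{\sigma^2\rho^q}A\le\sigma^2 .$$
The data under $f$ and $-f$ are thus Gaussian vectors whose means are at most $2\sigma$ apart. Under one of them, any estimator fails to have the correct sign with probability at least $\mathbb P(N(0,1)>1)>1/9$. Its root mean squared error is then at least $\frac13\alpha\rho\inf\phi$. ∎

### B.2 The Backlog

**Lemma B.2.** *At every level, (2) has a solution on $[0,1]$ with $H>MP$. At an admissible level,*
$$\int_0^1H^\gamma\le C\rho^q,\qquad \sup H\le C\ell,\qquad \sigma^2\sum_i(\kappa_iP_i)^2\le C\rho^2 .$$

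*Proof.* Initially $H>MP$, and jumps only increase $H-MP$. At a first time $t>0$ with $H(t)=MP(t-)$ we would have $P(t-)>0$. The left derivative of $H-MP$ would then be $M-\eta>0$, which is impossible. So $H>MP$ and $-\eta\le\dot H\le2M$, and the solution extends to $[0,1]$.

Next we show that, for every block but the last,
$$P(\tau_k)\le2h_k+\tfrac12P(\tau_{k-1}).\tag{13}$$
If $P_i\le h_k$ at some timestamp in the block, then $P(\tau_k)\le2h_k$. Otherwise (12) gives $\kappa_i\ge1/N_k$ throughout the block, so
$$P(\tau_k)\le h_k+(1-1/N_k)^{N_k}P(\tau_{k-1}).$$
This proves (13).

By (13) and the triangle inequality, the $(\gamma+1)$-norm of the sequence $(P(\tau_{k-1}))_k$ is at most four times that of $(h_k)_k$. At an admissible level, Hölder's inequality now gives
$$\int_0^1P^\gamma\le\sum_kh_k\big(P(\tau_{k-1})+h_k\big)^\gamma\le5^\gamma A_\rho\le5^\gamma\rho^q .$$

Multiplying (2) by $H^\gamma$ and integrating yields
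$$\frac{H(t)^{\gamma+1}}{\gamma+1}+\eta\int_0^tH^\gamma=\frac{\ell^{\gamma+1}}{\gamma+1}+2M^{\gamma+1}\int_0^tP^\gamma\le C\rho^q .$$
Since $\ell^{\gamma+1}=\rho^q$, both bounds on $H$ follow.

Finally, $P^{\gamma+1}$ starts at zero, stays nonnegative, grows at rate $(\gamma+1)P^\gamma$ and drops by at least $\kappa_iP_i^{\gamma+1}$ at $t_i$. Hence
$$\sigma^2\sum_i\kappa_i^2P_i^2\le\frac{\sigma^2}\lambda\sum_i\kappa_iP_i^{\gamma+1}\le(\gamma+1)\rho^{2-q}\int_0^1P^\gamma\le C\rho^2 .\qquad∎$$

### B.3 Stability of the Feedback Loop

Define the signed measure $\mu=\phi\,dt-\sum_iw_i\delta_{t_i}$ and its iterated integrals
$$z_j(t)=\int_{[0,t]}\frac{(t-u)^{j-1}}{(j-1)!}\,\mu(du),\qquad 1\le j\le s.$$

**Lemma B.3.** *At every level, $|w_i|\le2\kappa_iP_i$ for all $i$, and $|z_j|\le CH^j$ on $[0,1]$.*

*Proof.* The function $\zeta_1+D$ starts at zero, has derivative $\phi$ and jumps by $-w_i$ at $t_i$. Thus $z_1=\zeta_1+D$, and $z_j=\zeta_j$ for $j\ge2$. Comparing the two backlogs shows that
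$$|g|\le2\text{ on }[0,t]\quad\Longrightarrow\quad|D|\le2P\text{ on }[0,t].\tag{14}$$
This settles $s=1$, where $g=\phi$ and $\zeta=0$.

Let $s\ge2$. Define the shift matrix $B$ by $Be_j=e_{j+1}$ for $j<s$ and $Be_s=0$. Then $v'=-Bv$ and $uv'=(J-\mathrm{Id})v$. Integrating the derivatives of $e^{-u}vv^\top$ and $ue^{-u}vv^\top$ over $(0,\infty)$ gives
$$BW+WB^\top+W=e_1e_1^\top,\qquad JW+WJ=\int_0^\infty(1+u)e^{-u}vv^\top du .$$
Multiply both identities by $Q$ on each side. With $F=B-e_1e_1^\top Q$, we obtain
$$QF+F^\top Q=-Q-Qe_1e_1^\top Q\preceq-Q,\qquad QJ+JQ\succeq0 .\tag{15}$$

By (3), almost everywhere,
$$H\dot\xi=F\xi-\dot HJ\xi+e_2D/H .$$
The function $V=\xi^\top Q\xi$ is absolutely continuous, and $V(0)=0$. Using (15), the bound $\dot H\ge-\eta$ and the choice of $\eta$, we get
$$H\dot V\le-\tfrac12V+2b\sqrt V\,|D|/H .$$

Suppose that $\sqrt V$ first reaches $1/b$ at time $t^*$. On $[0,t^*]$ we have $|g|\le1+b\sqrt V\le2$. Then (14) and Lemma B.2 give $|D|/H\le2/M$, so on this interval
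$$H\dot V\le-\tfrac12V+\frac{\sqrt V}{4b}.$$
The right side is negative whenever $\sqrt V>1/(2b)$, so $\sqrt V$ cannot rise to $1/b$. This contradiction shows that $\sqrt V<1/b$ on $[0,1]$.

Consequently $|\zeta_j|\le CH^j$, $|g|\le2$ and $|D|\le2P\le2H/M$. The claims follow. ∎

### B.4 The Discretization Error

**Lemma B.4.** *Let $\rho$ be admissible, with $3s\ell\le1$. Then each $U_j$ contains at least $m$ timestamps, (4) has a unique solution, and $\sum_j|a_j|\le C\ell$. Moreover, for all $x\in\mathcal X$,*
$$\Big|\mu(x)-\sum_ja_j\nu_j(x)\Big|\le C\rho .$$

*Proof.* Admissibility gives $h_k\le\ell$ for all $k$. Each $U_j$ has length $2\ell$ and ends before $1$, so it contains a whole block other than the last. By (12), that block has at least $\lambda\ell^{1-\gamma}=\sigma^2\ell^2/\rho^2$ timestamps, hence at least $m$.

Let $p$ be a real polynomial of degree less than $s$. By the intermediate value theorem, $\nu_j(p)=p(u_j)$ for some $u_j\in U_j$. These points are at least $\ell$ apart and lie within $3s\ell$ of $1$. Lagrange interpolation gives
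$$|p^{(i)}(1)|\le C\ell^{-i}\max_j|\nu_j(p)|,\qquad0\le i<s .$$
So $\nu_1,\dots,\nu_s$ form a basis of the dual of this polynomial space, and (4) is uniquely solvable. By Lemmas B.2 and B.3,
$$|\mu(p)|\le\sum_{j=1}^s|z_j(1)|\,|p^{(j-1)}(1)|\le C\ell\max_j|\nu_j(p)| .$$
Choosing $p$ with $\nu_j(p)=\operatorname{sign}a_j$ gives $\sum_j|a_j|\le C\ell$.

By (4), we may replace $x$ by its Taylor remainder at $1$,
$$x_*(u)=(-1)^s\int_u^1\frac{(t-u)^{s-1}}{(s-1)!}\,x^{(s)}(t)\,dt .$$
Fubini's theorem and Hölder's inequality give
$$|\mu(x_*)|=\Big|\int_0^1z_s\,x^{(s)}\Big|\le\|z_s\|_q\le C\Big(\int_0^1H^\gamma\Big)^{1/q}\le C\rho .$$
On $[1-3s\ell,1]$, Hölder's inequality also gives $|x_*|\le C\ell^{s-1+1/q}$. Hence $\sum_j|a_j\nu_j(x_*)|\le C\ell^{s+1/q}=C\rho$. ∎

### B.5 The Noise and the Choice of Level

Now let Assumption 3.1 hold, and fix a deterministic level $\rho$. We construct a random variable $Z_\rho\ge0$ such that
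$$|\hat I_\rho(\phi)-I(\phi)|\le Z_\rho\ \text{ whenever }\rho\text{ is admissible},\qquad \|Z_\rho\|_{L^2}\le C\rho .\tag{16}$$

If $3s\ell>1$, then $\rho\ge(3s)^{-s-1}$ and we take $Z_\rho=1$.

Otherwise, Lemmas B.2 and B.3 provide a constant $C_1$ such that $\sigma^2\sum_iw_i^2\le C_1\rho^2$ whenever $\rho$ is admissible. Set $w_i=0$ for $i>L$, and define on the whole probability space
$$Y_0=\sum_iw_i\,\mathbf 1\Big\{\sigma^2\sum_{l\le i}w_l^2\le C_1\rho^2\Big\}\,\varepsilon_i,$$
$$Y_j=\frac\ell m\sum_i\mathbf 1\{t_i\text{ is among the first }m\text{ timestamps in }U_j\}\,\varepsilon_i\qquad(1\le j\le s).$$
In each sum, the coefficient of $\varepsilon_i$ is a function of $t_1,\dots,t_i$, so it is $\mathcal F_{i-1}$-measurable. The squared coefficients always sum to at most $C\rho^2/\sigma^2$. Orthogonality of martingale differences and Fatou's lemma give $\|Y_j\|_{L^2}\le C\rho$ for $0\le j\le s$.

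When $\rho$ is admissible, the noise in $\hat I_\rho(\phi)$ is exactly $Y_0+\sum_{j\ge1}(a_j/\ell)Y_j$. By Lemma B.4, (16) holds with
$$Z_\rho=C\Big(\rho+\sum_{j=0}^s|Y_j|\Big).$$
Only the size of the $a_j$ is used here, so their dependence on later timestamps is harmless.

For sub-Gaussian noise, the exponential supermartingale bound for each $Y_j$ also gives
$$\mathbb P\big(Z_\rho>C\rho(1+u)\big)\le2(s+1)e^{-u^2},\qquad u\ge0 .\tag{17}$$

*Part (i).* The lower bound is Lemma B.1, and is trivial if $\inf\phi\le0$. For a deterministic $T$, the level $\hat\rho$ is deterministic, so (16) gives the upper bound.

*Part (ii).* By Lemma B.1, $R(T)\le r$ implies $\hat\rho\le6r/\alpha$. Therefore
$$|\hat I(\phi)-I(\phi)|\,\mathbf 1\{R(T)\le r\}\le\sum_{\rho\le6r/\alpha}Z_\rho .$$
The levels are dyadic, so by (16) the right side has $L^2$ norm at most $Cr$.

*Part (iii).* Apply (17) to each normalized $\phi_k$ and each level $2^{-j}$, $j\ge0$, with
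$$u^2=\log\big(4(s+1)K(j+1)^2/\delta\big).$$
The failure probabilities sum to less than $\delta$. The selected level satisfies $j\le s\log_2(L+1)$ and $2^{-j}\le6R(T)/\alpha$, which gives the stated bound. ∎

## Appendix C. Proofs of the Corollaries

**Corollary 5.2.** For every choice of signs, $\|\sum_k\pm\phi_k\|_\infty\le1$. Apply Theorem 5.1(ii) to this function. The level $\hat\rho$ does not depend on the basis function, so the error is linear in it. Averaging over independent uniform signs removes the cross terms. ∎

**Corollary 5.3.** Let $\rho$ be a level with
$$\rho\ge\rho_0:=\max\big\{(4/d)^s,\ \sigma\sqrt{2/(dN)}\big\},$$
and put $h=\rho^{1/s}$. Every subinterval of $[0,1]$ of length $h$ contains at least $(hd-2)N\ge hdN/2$ timestamps. Moreover,
$$\tfrac12hdN\cdot h^{\gamma-1}=\tfrac12dN\rho^q\ge\lambda .$$
So every block has length at most $h$, and $A_\rho\le h^\gamma=\rho^q$. Thus $\rho$ is admissible.

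It follows that $\hat\rho\le2\rho_0$, which also holds trivially if $\rho_0>1$. Theorem 5.1(i) and (ii) complete the proof. ∎
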